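# A sharp noise condition for convex parameter identification in saddle point problems with applications to incompressible elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified output least-squares method for identifying a parameter in a saddle point problem whose leading form is symmetric and positive semidefinite. The state equation is regularized with a parameter $\varepsilon$, and its right-hand side carries noise of size $\nu$. Jadamba, Khan, Richards and Sama proved subsequential convergence of the minimizers when all noise levels are $o(\varepsilon)$, the states are unique and uniformly bounded, and the feasible set is norm compact. We replace their coupling by $\nu^2\Lambda(\varepsilon)\to0$, where $\Lambda(\varepsilon)\le1/\varepsilon$ does not depend on the data. The measurement error only has to tend to zero. The states need not be unique or bounded, and weak\* compact feasible sets are admitted, with weak\* convergence. The new condition is also necessary for norm convergence to the true parameter, provided that the data are attainable, the energy forms satisfy a comparability condition, and the true parameter can be increased within the feasible set. For incompressible elasticity on a Lipschitz domain no coupling is needed. For an example on a cusped domain, the exact condition is $\nu^2/\varepsilon\to0$.

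Keywords: saddle point problems, parameter identification, modified output least-squares, elliptic regularization, parameter choice, inf-sup condition, elasticity imaging

## 1. Introduction

Throughout, $V$ and $Q$ denote real Hilbert spaces, $B$ a real Banach space, and $A\subset B$ a nonempty, bounded, convex set of feasible parameters. We are given $f\in V^*$, $g\in Q^*$, a continuous bilinear form $b$ on $V\times Q$, and a continuous trilinear form $a$ on $B\times V\times V$. The form $a(\ell,\cdot,\cdot)$ is symmetric, and it is positive semidefinite for $\ell\in A$. The direct problem asks for $(u,p)\in V\times Q$ with

$$
\begin{aligned}
a(\ell,u,v)+b(v,p)&=f(v)&&\text{for every }v\in V,\\
b(u,q)&=g(q)&&\text{for every }q\in Q.
\end{aligned}\tag{1.1}
$$

To recover $\ell$ from a measurement $z=(\bar z,\hat z)\in V\times Q$ of $(u,p)$, one minimizes over $A$ the modified output least-squares (MOLS) functional

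$$
J(\ell)=\tfrac12a(\ell,u(\ell)-\bar z,u(\ell)-\bar z)+b(u(\ell)-\bar z,p(\ell)-\hat z).\tag{1.2}
$$

Jadamba, Khan, Richards and Sama [1] approximate this problem as follows. Let $s$ and $c$ be continuous, coercive bilinear forms on $V$ and $Q$, which we take to be symmetric (see remark 2.5). Let $f_\nu$, $g_\nu$ and $z_\delta=(\bar z_\delta,\hat z_\delta)$ be noisy data with

$$
\|(f_\nu-f,\,g_\nu-g)\|_{V^*\times Q^*}\le\nu,\qquad\|\bar z_\delta-\bar z\|_V\le\delta.\tag{1.3}
$$

For $\tau=(\kappa,\varepsilon,\nu,\delta)$ with $\varepsilon>0$ and $\kappa\ge0$, the regularized state $(u_\tau,p_\tau)=(u_\tau(\ell),p_\tau(\ell))$ solves

$$
\begin{aligned}
a(\ell,u_\tau,v)+\varepsilon s(u_\tau,v)+b(v,p_\tau)&=f_\nu(v)&&\text{for every }v\in V,\\
b(u_\tau,q)-\varepsilon c(p_\tau,q)&=g_\nu(q)&&\text{for every }q\in Q.
\end{aligned}\tag{1.4}
$$

With a regularizer $R$, the approximating problem is

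$$
\min_{\ell\in A}\ J_\tau(\ell)+\kappa R(\ell),\tag{1.5}
$$

where

$$
\begin{aligned}
J_\tau(\ell)={}&\tfrac12a(\ell,u_\tau-\bar z_\delta,u_\tau-\bar z_\delta)+b(u_\tau-\bar z_\delta,p_\tau-\hat z_\delta)\\
&+\tfrac\varepsilon2s(u_\tau-\bar z_\delta,u_\tau-\bar z_\delta)-\tfrac\varepsilon2c(p_\tau-\hat z_\delta,p_\tau-\hat z_\delta).
\end{aligned}
$$

Their main result [1, theorem 2.2] is that a subsequence of the minimizers of (1.5) converges in $B$ to a minimizer of (1.2), under three hypotheses:

- **(H1)** Problem (1.1) has exactly one solution for every $\ell\in A$, and these solutions form a bounded set.
- **(H2)** $A$ is closed in $B$ and bounded in a Hilbert space $H$ compactly embedded in $B$, and $R=\|\cdot\|_H^2$.
- **(H3)** $\|\hat z_\delta-\hat z\|_Q\le\delta$, and $\varepsilon,\ \kappa,\ \delta/\varepsilon,\ \nu/\varepsilon\to0$.

In elasticity imaging, $\ell$ is the shear modulus and $1/\varepsilon$ acts as the Lamé parameter $\lambda$. Hypothesis (H3) then requires the noise to be small compared with the compressibility, whereas the computations in [1] use $\varepsilon$ as small as $10^{-10}$. Hypothesis (H2) excludes feasible sets defined by pointwise bounds alone.

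We determine what can replace these hypotheses. The main tool is a modulus $\Lambda(\varepsilon)\le1/\varepsilon$ that measures the energy which a unit perturbation of the right-hand side can create. Let $\varepsilon,\kappa,\delta,\nu\to0$. Under the standing assumptions of section 2, which allow $A$ to be compact in the norm or the weak\* topology, we prove the following.

1. If $\nu^2\Lambda(\varepsilon)\to0$, every cluster point of the minimizers of (1.5) minimizes $J$, extended to $A$ as in (2.3). For this it suffices that (1.1) be solvable and $R$ be finite on all of $A$, or that $\bar z$ be attained at one parameter where $R$ is finite (theorem 2.4).
2. The condition holds whenever $\nu^2/\varepsilon\to0$. It holds with no coupling if the Brezzi conditions are satisfied at a single parameter where $R$ is finite (proposition 2.2).
3. For attainable data, and under the comparability conditions (2.9), the condition is necessary for norm convergence to the true parameter (theorem 2.6). If also $A$ is norm compact and the minimizer is unique, it characterizes convergence.
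4. Under (H1)–(H3), if $\kappa/\varepsilon$ has a limit in $(0,\infty]$, the whole sequence converges in $H$, and we identify its limit (theorem 2.8 and corollary 2.9).
5. For uniformly coercive $a$, Galerkin approximations converge under approximation conditions that involve no discrete inf-sup condition (theorem 3.1).

Convex energy functionals of MOLS type appear in Knowles [2] and Gockenbach and Khan [3], and for mixed problems in [4]. After [1], the closest work is that of Clason, Khan, Sama and Tammer [5]. It treats noncoercive problems with nonunique states, again with a compactness assumption and noise of size $o(\varepsilon)$. The ordinary least-squares objective for saddle point problems is studied in [6], and the direct problem without the inf-sup condition in [7].

Several ideas used below are known. Weak compactness of pointwise constrained parameter sets is exploited for energy functionals by Hào and Quyen [8] and Kaltenbacher [9]. The rule $\nu^2/\varepsilon\to0$ is classical for linear Tikhonov regularization [10]. Theorem 2.8 adapts the selection arguments of Browder [11] and Attouch [12], and our limit passages follow the usual pattern of $\Gamma$-convergence. To our knowledge, the modulus $\Lambda$ and its sufficiency and necessity for (1.5) are new.

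Section 2 contains the convergence analysis. Section 3 treats discretization, section 4 applies the results to elasticity, and section 5 lists what remains open.

## 2. Convergence of the modified output least squares

We use $s$ and $c$ as the inner products of $V$ and $Q$ and identify both spaces with their duals. This changes $\nu$ and $\delta$ only by fixed factors. The following standing assumptions replace (H2), which implies them.

- **(A1)** $\mathcal T$ is the norm topology of $B$, or the weak\* topology if $B$ is the dual of a separable space. The set $A$ is $\mathcal T$-compact, and $\ell\mapsto a(\ell,v,v)$ is $\mathcal T$-continuous on $A$ for each $v\in V$.
- **(A2)** $R:A\to[0,\infty]$ is convex and $\mathcal T$-lower semicontinuous, and $\operatorname{dom}R=\{R<\infty\}$ is $\mathcal T$-dense in $A$.

In both cases $(A,\mathcal T)$ is metrizable. Cluster points of parameters refer to $\mathcal T$, and $0\cdot\infty=0$.

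Put $W=V\times Q$, $F=(f,g)$ and $\eta=(\eta_1,\eta_2)=(f_\nu-f,g_\nu-g)$. Let $\mathbb A_\ell$ and $\mathbb B$ be the operators of $a(\ell,\cdot,\cdot)$ and $b$, and define the self-adjoint operator

$$
K_\varepsilon(\ell)(u,p)=(\mathbb A_\ell u+\varepsilon u+\mathbb B^*p,\ \mathbb Bu-\varepsilon p).
$$

It satisfies

$$
\langle K_\varepsilon(\ell)(u,p),(u,-p)\rangle=a(\ell,u,u)+\varepsilon\|(u,p)\|^2,\tag{2.1}
$$

so it is invertible for $\varepsilon>0$ by the Lax–Milgram lemma. For $w=(u,p)$, introduce the Lagrangians

$$
L(\ell;w)=\tfrac12\langle K_0(\ell)w,w\rangle-\langle F,w\rangle,\qquad
L_\tau(\ell;w)=\tfrac12\langle K_\varepsilon(\ell)w,w\rangle-\langle F+\eta,w\rangle.
$$

The solution of (1.4) is the saddle point of $L_\tau(\ell;\cdot)$. Expanding this quadratic function about that point gives

$$
J_\tau(\ell)=L_\tau(\ell;z_\delta)-\Theta_\tau(\ell),\qquad
\Theta_\tau(\ell):=\min_u\max_pL_\tau(\ell;u,p)=\max_p\min_uL_\tau(\ell;u,p).\tag{2.2}
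$$

We assume throughout that $V_g=\{u:\mathbb Bu=g\}$ is nonempty, as it is if (1.1) is solvable for some $\ell$. Set

$$
E_\ell(u)=\tfrac12a(\ell,u,u)-f(u),\qquad P(\ell)=\inf_{V_g}E_\ell,\qquad J(\ell)=L(\ell;z)-P(\ell).\tag{2.3}
$$

If $(u,p)$ is any solution of (1.1), then $E_\ell(u')-E_\ell(u)=\frac12a(\ell,u'-u,u'-u)$ for $u'\in V_g$. Hence $P(\ell)=L(\ell;u,p)$, and (2.3) agrees with (1.2). Thus (2.3) extends the MOLS functional to all of $A$. As a supremum of $\mathcal T$-continuous affine functions, $J:A\to(-\infty,\infty]$ is convex and lower semicontinuous, so it has a minimizer.

We begin with existence and an optimality condition for (1.5). For quadratic $R$, the latter is in [1, theorem 2.5].

**Lemma 2.1.** *Problem (1.5) has a solution. If $\ell_\tau$ is a solution and $u_\tau=u_\tau(\ell_\tau)$, then*

$$
a(m-\ell_\tau,u_\tau,u_\tau)+2\kappa R(\ell_\tau)\le a(m-\ell_\tau,\bar z_\delta,\bar z_\delta)+2\kappa R(m)\quad\text{for every }m\in A.\tag{2.4}
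$$

**Proof.** For fixed $u$, the function $\max_pL_\tau(\ell;u,p)$ is affine and $\mathcal T$-continuous in $\ell$. By (2.2), $J_\tau$ is lower semicontinuous, and compactness gives a minimizer.

Let $\ell^t=\ell_\tau+t(m-\ell_\tau)$ and $p_\tau=p_\tau(\ell_\tau)$. The function $L_\tau(\ell^t;\cdot,p_\tau)$ is $\varepsilon$-strongly convex, and its gradient at $u_\tau$ is $O(t)$. Therefore

$$
\Theta_\tau(\ell^t)\ge\min_uL_\tau(\ell^t;u,p_\tau)\ge\Theta_\tau(\ell_\tau)+\tfrac t2a(m-\ell_\tau,u_\tau,u_\tau)-O(t^2).
$$

Compare the objective at $\ell_\tau$ and $\ell^t$, use the convexity of $R$, divide by $t$, and let $t\downarrow0$. $\square$

We now define the modulus. Consider the continuous seminorm

$$
|v|_A=\sup_{\ell\in A}a(\ell,v,v)^{1/2}.
$$

Fix any nonempty set $A_0\subset A$ on which $R$ is bounded. Under (H2) one can take $A_0=A$. Put

$$
\Lambda(\varepsilon)=\sup_{\|\eta\|\le1}\ \inf\Big\{|y|_A^2+\frac{\|r\|^2}{\varepsilon}\ :\ \eta=K_\varepsilon(m)(y,q)+r,\ \ m\in A_0,\ \ (y,q),\,r\in W\Big\}.\tag{2.5}
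$$

The infimum is homogeneous of degree two in $\eta$, and $\Lambda$ does not depend on $f$, $g$ or $z$. We also set

$$
T_\varepsilon=\mathbb B^*(\mathbb B\mathbb B^*+\varepsilon)^{-1},\qquad
\beta(\varepsilon)=\|T_\varepsilon\|^2=\sup_{\lambda\in\sigma(\mathbb B\mathbb B^*)}\frac{\lambda}{(\lambda+\varepsilon)^2}\le\frac1{4\varepsilon}.
$$

**Proposition 2.2.** *The following statements hold for $0<\varepsilon\le1$, with $C$ independent of $\varepsilon$.*

*(a) $\Lambda(\varepsilon)\le1/\varepsilon$.*

*(b) If $\mathbb B$ has closed range and $a(m,\cdot,\cdot)$ is coercive on $\ker\mathbb B$ for one $m\in A_0$, then $\Lambda(\varepsilon)\le C$.*

*(c) If $a(m,\cdot,\cdot)$ is coercive on $V$ for one $m\in A_0$, then*

$$C^{-1}\beta(\varepsilon)\le\Lambda(\varepsilon)\le C(1+\beta(\varepsilon)).$$

*In this case $\Lambda$ is bounded if and only if $\mathbb B$ has closed range.*

**Proof.** (a) Take $(y,q)=0$.

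(b) Write $\eta_2=\eta_2'+\eta_2''$ with $\eta_2'\in\operatorname{ran}\mathbb B$ and $\eta_2''\in\ker\mathbb B^*$. By Brezzi's theorem [13], the hypotheses make $K_0(m)$ an isomorphism of $V\times\operatorname{ran}\mathbb B$. Let $K_0(m)(y,q')=(\eta_1,\eta_2')$, so that $\|(y,q')\|\le C\|\eta\|$. With $q=q'-\eta_2''/\varepsilon$, the remainder in (2.5) is $r=\varepsilon(-y,q')$. The bound follows.

(c) Let $q_0=-(\mathbb B\mathbb B^*+\varepsilon)^{-1}\eta_2$ and $y_0=-\mathbb B^*q_0=T_\varepsilon\eta_2$. Then

$$
K_\varepsilon(m)(y_0,q_0)=\eta-(\xi,0),\qquad\xi=\eta_1-(\mathbb A_m+\varepsilon-1)y_0.
$$

By (2.1) and coercivity, the first component of $K_\varepsilon(m)^{-1}(\xi,0)$ has norm at most $C\|\xi\|$. Hence $(y,q)=K_\varepsilon(m)^{-1}\eta$ satisfies $\|y\|\le C(\|\eta_1\|+\|T_\varepsilon\eta_2\|)$. This gives the upper bound.

Conversely, let $(0,\eta_2)=K_\varepsilon(m')(y,q)+(r_1,r_2)$ with any $m'\in A_0$. Then $\eta_2=\mathbb By-\varepsilon q+r_2$ and $\mathbb B^*q=-(\mathbb A_{m'}+\varepsilon)y-r_1$. Consequently,

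$$
\|T_\varepsilon\eta_2\|=\|T_\varepsilon\mathbb By-\varepsilon(\mathbb B^*\mathbb B+\varepsilon)^{-1}\mathbb B^*q+T_\varepsilon r_2\|
\le\|y\|+\|\mathbb B^*q\|+\frac{\|r_2\|}{2\sqrt\varepsilon}
\le C\Big(|y|_A+\frac{\|r\|}{\sqrt\varepsilon}\Big).
$$

This gives the lower bound. Finally, $\beta$ is bounded exactly when the nonzero spectrum of $\mathbb B\mathbb B^*$ stays away from zero, that is, when $\mathbb B$ has closed range. $\square$

The next lemma compares $J_\tau$ with $J$ without any bound on the regularized states. We shift the state by the response to the noise and discard a constant that may be large. The remaining cross term is absorbed by moving the parameter slightly towards $m$.

**Lemma 2.3.** *Suppose that $\eta=K_\varepsilon(m)(y,q)+r$ with $m\in A_0$, and that*

$$
\delta+\varepsilon+|y|_A+\|r\|^2/\varepsilon\le t\le\tfrac14.
$$

*There is a number $c_\tau$, independent of $\ell$, with the following properties. For all $\ell\in A$ and $u\in V_g$,*

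$$
J_\tau(\ell)-c_\tau\ge L(\ell;z)-E_\ell(u)-C(1+\|u\|^2)\,t.\tag{2.6}
$$

*If $w^*=(u^*,p^*)$ solves (1.1) at $\ell\in A$, and $\ell^t=(1-t)\ell+tm$, then*

$$
J_\tau(\ell^t)-c_\tau\le J(\ell)+C(1+\|w^*\|^2)\,t.\tag{2.7}
$$

*The constant $C$ depends only on $a$, $A$ and $\bar z$.*

**Proof.** Expanding the quadratic form gives $L_\tau(\ell;u+y,p+q)=\widetilde L(\ell;u,p)+c'$, where $c'$ is independent of $(\ell,u,p)$ and

$$
\widetilde L(\ell;u,p)=L(\ell;u,p)+\tfrac\varepsilon2\|u\|^2-\tfrac\varepsilon2\|p\|^2+a(\ell-m,y,u)+\tfrac12a(\ell,y,y)-\langle r,(u,p)\rangle.
$$

Let $\widetilde\Theta(\ell)=\Theta_\tau(\ell)-c'$ be the saddle value of $\widetilde L$, and put

$$\Delta(\ell)=\tfrac12a(\ell,\bar z_\delta,\bar z_\delta)-\tfrac12a(\ell,\bar z,\bar z).$$

By (2.2), there is a constant $c_\tau$ such that

$$
J_\tau(\ell)-c_\tau=L(\ell;z)+\Delta(\ell)-\widetilde\Theta(\ell),\qquad|\Delta(\ell)|\le C\delta.
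$$

Note also that $\|r\|\le\frac12(\varepsilon+\|r\|^2/\varepsilon)\le t$.

If $u\in V_g$, then $L(\ell;u,p)=E_\ell(u)$ for every $p$. Thus

$$
\widetilde\Theta(\ell)\le\max_p\widetilde L(\ell;u,p)\le E_\ell(u)+\tfrac\varepsilon2\|u\|^2+2|y|_A|u|_A+\tfrac12|y|_A^2+\|r\|\|u\|+\frac{\|r\|^2}{2\varepsilon},
$$

which proves (2.6).

For (2.7), observe that $\ell^t-m=(1-t)(\ell-m)$. The Cauchy–Schwarz and Young inequalities for the forms at $\ell$ and $m$ give

$$
|a(\ell^t-m,y,u)|\le\tfrac t2a(\ell,u,u)+\tfrac t2a(m,u,u)+|y|_A^2/t.
$$

It follows that

$$
\tfrac12a(\ell^t,u,u)+a(\ell^t-m,y,u)\ge\tfrac{1-2t}2a(\ell,u,u)-t.
$$

Moreover, $b(u,p^*)-f(u)=-a(\ell,u^*,u)$ and $\frac\varepsilon2\|u\|^2-\|r\|\|u\|\ge-t/2$. Therefore

$$
\widetilde\Theta(\ell^t)\ge\min_u\widetilde L(\ell^t;u,p^*)\ge-\frac{a(\ell,u^*,u^*)}{2(1-2t)}-g(p^*)-\tfrac32t-\tfrac t2\|p^*\|^2-t\|p^*\|.
$$

Since $P(\ell)=-\frac12a(\ell,u^*,u^*)-g(p^*)$, the right-hand side is at least $P(\ell)-C(1+\|w^*\|^2)t$. Together with $|L(\ell^t;z)-L(\ell;z)|\le Ct$, this proves (2.7). $\square$

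From now on, $\tau_n=(\kappa_n,\varepsilon_n,\nu_n,\delta_n)\to0$ and the data satisfy (1.3). We let $\ell_n$ be any solution of (1.5) for $\tau_n$, and $w_n=(u_n,p_n)$ its regularized state. Our main result is the following.

**Theorem 2.4.** *Assume (A1) and (A2). Let $A_s$ be the set of $\ell\in\operatorname{dom}R$ at which (1.1) has a solution, and suppose that $A_s\ne\emptyset$. If*

$$
\nu_n^2\,\Lambda(\varepsilon_n)\to0,\tag{2.8}
$$

*then $\{\ell_n\}$ has a cluster point, and every cluster point $\bar\ell$ satisfies $J(\bar\ell)\le\inf_{A_s}J$. In particular, $\bar\ell$ minimizes $J$ over $A$ in each of the following cases.*

*(i) $A_s=A$.*

*(ii) The data are attainable: for some $\ell^\dagger\in\operatorname{dom}R$ and $p^\dagger\in Q$, the pair $(\bar z,p^\dagger)$ solves (1.1) at $\ell^\dagger$.*

*In case (ii), the minimizers of $J$ are exactly the $\ell\in A$ with $a(\ell,\bar z,v)=f(v)$ for all $v\in\ker\mathbb B$.*

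**Proof.** Set

$$
N_n=\min\big\{\nu_n^2/\varepsilon_n,\ \nu_n\Lambda(\varepsilon_n)^{1/2}\big\},\qquad t_n=3(\delta_n+\varepsilon_n+N_n).
$$

By (2.8), $t_n\to0$. For large $n$, lemma 2.3 applies with $t=t_n$ and some $m_n\in A_0$. Indeed, if $N_n=\nu_n^2/\varepsilon_n$, take $(y,q)=0$. Otherwise, (2.5) provides a decomposition with $|y|_A^2+\|r\|^2/\varepsilon_n\le N_n^2+\varepsilon_n^2$. Then both $|y|_A$ and $\|r\|^2/\varepsilon_n$ are at most $N_n+\varepsilon_n$.

Fix $u\in V_g$ and $\ell\in A_s$. Compare $\ell_n$ with $(1-t_n)\ell+t_nm_n\in A$ in (1.5). By (2.6), (2.7) and the convexity of $R$,

$$
L(\ell_n;z)-E_{\ell_n}(u)+\kappa_nR(\ell_n)\le J(\ell)+\kappa_nR(\ell)+C't_n,\tag{$*$}
$$

where $C'$ depends on $u$ and $\ell$ but not on $n$. Cluster points exist by (A1). Along a subsequence converging to $\bar\ell$, we obtain $L(\bar\ell;z)-E_{\bar\ell}(u)\le J(\ell)$. Taking the supremum over $u\in V_g$ gives $J(\bar\ell)\le J(\ell)$. This proves the first assertion and case (i).

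In case (ii), $\bar z\in V_g$, so $J(\ell)=E_\ell(\bar z)-P(\ell)\ge0$. Equality holds exactly when $\bar z$ minimizes $E_\ell$ over $V_g$, which is equivalent to the stated equation. In particular $J(\ell^\dagger)=0$, and hence $J(\bar\ell)=0$. $\square$

**Remark 2.5.** For symmetric $s$ and $c$, case (i) and proposition 2.2(a) contain [1, theorem 2.2]. Symmetry is used in the convexity proof of [1], but is not listed there as a hypothesis. Under (H1) and (H2), with $\hat z_\delta$ bounded, the condition $\nu^2/\varepsilon\to0$ suffices without symmetry as well.

To see this, use the symmetric parts of $s$ and $c$ as inner products. Subtracting (1.1) from (1.4) and testing as in (2.1) gives $\varepsilon\|(u_\tau(\ell),p_\tau(\ell))\|\le C(\nu+\varepsilon)$ uniformly on $A$. Moving the skew parts to the right-hand side therefore replaces $\eta$ by some $\eta(\ell)$ of norm $O(\nu+\varepsilon)$, and leaves $J_\tau$ unchanged. Lemma 2.3 applies at each parameter with $(y,q)=0$ and a common $t\to0$. The number $c_\tau$ depends on $\eta(\ell)$ only through $\langle\eta(\ell),z_\delta\rangle$, which tends to zero uniformly. The rest of the proof is the same.

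We next show that (2.8) is necessary for each problem in a natural class. Suppose that the data are attainable at $\ell^\dagger\in A_0$. Suppose also that there are $\ell^+\in\operatorname{dom}R$ and $\theta,M>0$ such that, for all $\ell\in A$ and $u,v\in V$,

$$
\begin{gathered}
a(\ell^\dagger,v,v)\ge\theta|v|_A^2,\qquad a(\ell^+-\ell^\dagger,v,v)\ge\theta|v|_A^2,\\
|a(\ell-\ell^\dagger,u,v)|\le M\|\ell-\ell^\dagger\|_B\,|u|_A|v|_A.
\end{gathered}\tag{2.9}
$$

These conditions involve neither coercivity on $V$ nor the form $b$. For example, let $B=L^\infty(\Omega)$ and $a(\ell,u,v)=\int_\Omega\ell\,\mathcal Eu\cdot\mathcal Ev$, where $\mathcal E:V\to L^2(\Omega)^k$ is any bounded operator. Then (2.9) holds if the elements of $A$ have a common positive lower bound and $\operatorname{ess\,inf}(\ell^+-\ell^\dagger)>0$.

The largest energy of a response to a unit perturbation at $\ell^\dagger$ is

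$$
\Lambda^\dagger(\varepsilon)=\sup\{|y|_A^2:\ \|K_\varepsilon(\ell^\dagger)(y,q)\|\le1\}.
$$

Taking $m=\ell^\dagger$ and $r=0$ in (2.5) shows that $\Lambda\le\Lambda^\dagger$.

**Theorem 2.6.** *Assume (A1) and (A2). Let the data be attainable at $\ell^\dagger\in A_0$, and let (2.9) hold. Suppose that $\limsup\nu_n^2\Lambda^\dagger(\varepsilon_n)>0$, as is the case whenever (2.8) fails. Then there are perturbations $\eta_n$ with $\|\eta_n\|\le\nu_n$ such that, even with $z_{\delta_n}=z$, no sequence of solutions $\ell_n$ of (1.5) converges to $\ell^\dagger$ in $B$.*

**Proof.** Pass to a subsequence on which $\nu_n^2\Lambda^\dagger(\varepsilon_n)>\gamma^2$ for some $\gamma>0$. After scaling, we find $\eta_n$ with $\|\eta_n\|\le\nu_n$ such that $(y_n,q_n)=K_{\varepsilon_n}(\ell^\dagger)^{-1}\eta_n$ satisfies $|y_n|_A=\gamma$. Put $k(u,v)=a(\ell^+-\ell^\dagger,u,v)$, so that $|k(u,v)|\le2|u|_A|v|_A$. Replacing $\eta_n$ by $-\eta_n$ if necessary, we arrange that $k(\bar z,y_n)\ge0$.

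Suppose that $\omega_n:=M\|\ell_n-\ell^\dagger\|_B\to0$. Inequality (2.4) with $m=\ell^+$, together with (2.9), gives

$$
k(u_n,u_n)-\omega_n|u_n|_A^2\le k(\bar z,\bar z)+\omega_n|\bar z|_A^2+2\kappa_nR(\ell^+).
$$

The left-hand side is at least $(\theta-\omega_n)|u_n|_A^2$. Hence $|u_n|_A$ is bounded, and

$$
k(u_n,u_n)\le k(\bar z,\bar z)+o(1).\tag{2.10}
$$

Let $w^\dagger=(\bar z,p^\dagger)$ and $(d_n,e_n)=w_n-w^\dagger-(y_n,q_n)$. Since $K_{\varepsilon_n}(\ell_n)w_n=F+\eta_n$ and $K_0(\ell^\dagger)w^\dagger=F$,

$$
K_{\varepsilon_n}(\ell^\dagger)(d_n,e_n)=-(\mathbb A_{\ell_n-\ell^\dagger}u_n,0)-\varepsilon_n(\bar z,-p^\dagger).
$$

Testing with $(d_n,-e_n)$ and using (2.1), (2.9) and Young's inequality, we get

$$
\theta|d_n|_A^2\le\omega_n|u_n|_A|d_n|_A+\tfrac{\varepsilon_n}4\|w^\dagger\|^2.
$$

Thus $|u_n-\bar z-y_n|_A\to0$, and therefore

$$
k(u_n,u_n)=k(\bar z,\bar z)+2k(\bar z,y_n)+k(y_n,y_n)+o(1)\ge k(\bar z,\bar z)+\theta\gamma^2+o(1).
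$$

This contradicts (2.10). $\square$

**Corollary 2.7.** *Assume (A1) with the norm topology, and (A2). Let the data be attainable at $\ell^\dagger\in A_0$, let (2.9) hold, and let $\ell^\dagger$ be the only minimizer of $J$. For any sequence $\tau_n\to0$, the following are equivalent.*

*(a) $\ell_n\to\ell^\dagger$ in $B$ for all data satisfying (1.3) and all choices of minimizers.*

*(b) $\nu_n^2\Lambda^\dagger(\varepsilon_n)\to0$.*

*(c) $\nu_n^2\Lambda(\varepsilon_n)\to0$.*

**Proof.** Theorem 2.6 shows that (a) implies (b). Since $\Lambda\le\Lambda^\dagger$, (b) implies (c). Theorem 2.4 and compactness show that (c) implies (a). $\square$

When $J$ has several minimizers, stronger couplings select one of them. Let $\mathcal S$ be the set of $(\ell,u,p)\in A\times W$ such that $(u,p)$ solves (1.1) at $\ell$ and

$$
a(m-\ell,u,u)\le a(m-\ell,\bar z,\bar z)\quad\text{for every }m\in A.\tag{2.11}
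$$

This is the limiting optimality condition (2.19) of [1]. We keep the notation $N_n$ from the proof of theorem 2.4.

**Theorem 2.8.** *Assume (A1) and (A2).*

*(a) Suppose that $\kappa_n/\varepsilon_n\to\rho\in(0,\infty)$, that $(\delta_n+\nu_n)/\varepsilon_n\to0$, and that $\mathcal S$ contains a point with $R(\ell)<\infty$. Then $w_n$ converges strongly to some $\bar w$. For every cluster point $\bar\ell$, we have $R(\ell_n)\to R(\bar\ell)$, and $(\bar\ell,\bar w)$ minimizes*

$$\Psi(\ell,w)=\rho R(\ell)+\tfrac12\|w\|^2$$

*over $\mathcal S$.*

*(b) Suppose that $(\varepsilon_n+\delta_n+N_n)/\kappa_n\to0$. Suppose also that some $(\ell^*,w^*)\in\mathcal S$ satisfies $R(\ell^*)<\infty$, and that $\ell^*$ minimizes $R$ over $\operatorname{argmin}J$. Then $R(\ell_n)\to R(\ell^*)$, and every cluster point minimizes $R$ over $\operatorname{argmin}J$.*

*In both cases, if $R=\|\cdot\|_H^2$ for a Hilbert space $H$ continuously embedded in $B$, then the whole sequence $\{\ell_n\}$ converges in $H$.*

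**Proof.** (a) The function

$$G(\ell,p;u)=\tfrac12a(\ell,\bar z,\bar z)-L(\ell;u,p)$$

is affine in $(\ell,p)$ and concave in $u$. Conditions (1.1) and (2.11) describe its saddle points. Hence $(\ell^*,u^*,p^*)\in\mathcal S$ if and only if

$$
G(\ell^*,p^*;u)\le G(\ell,p;u^*)\quad\text{for all }(\ell,u,p)\in A\times W.\tag{2.12}
$$

In particular, $\mathcal S$ is convex. With $\Delta_n$ defined as in lemma 2.3, put

$$
G_n(\ell,p;u)=G(\ell,p;u)+\Delta_n(\ell)+\langle\eta_n,(u,p)\rangle-\tfrac{\varepsilon_n}2\|u\|^2+\tfrac{\varepsilon_n}2\|p\|^2+\kappa_nR(\ell).
$$

By (1.4) and (2.4), for all $(\ell,u,p)\in A\times W$,

$$
G_n(\ell_n,p_n;u)+\tfrac{\varepsilon_n}2\|u-u_n\|^2\le G_n(\ell_n,p_n;u_n)\le G_n(\ell,p;u_n)-\tfrac{\varepsilon_n}2\|p-p_n\|^2.\tag{2.13}
$$

Insert any $(\ell^*,w^*)\in\mathcal S$ and use $G(\ell^*,p^*;u_n)\le G(\ell_n,p_n;u^*)$. This gives

$$
\kappa_nR(\ell_n)+\tfrac{\varepsilon_n}2\|w_n\|^2+\tfrac{\varepsilon_n}2\|w_n-w^*\|^2\le\kappa_nR(\ell^*)+\tfrac{\varepsilon_n}2\|w^*\|^2+C\delta_n+\nu_n\|w_n-w^*\|.
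$$

Young's inequality and division by $\varepsilon_n$ show that $R(\ell_n)$ and $w_n$ are bounded and that $\limsup\Psi(\ell_n,w_n)\le\inf_{\mathcal S}\Psi$.

Take a subsequence with $\ell_n\to\bar\ell$ and $w_n\rightharpoonup\bar w=(\bar u,\bar p)$. Since $G(\ell,p;\cdot)$ is weakly upper semicontinuous, (2.13) yields $G(\bar\ell,\bar p;u)\le G(\ell,p;\bar u)$ for $\ell\in\operatorname{dom}R$. By density, this holds for all $\ell\in A$. Thus $(\bar\ell,\bar w)\in\mathcal S$.

Both terms of $\Psi$ are lower semicontinuous. Hence $(\bar\ell,\bar w)$ minimizes $\Psi$ over $\mathcal S$, and along the subsequence $R(\ell_n)\to R(\bar\ell)$ and $\|w_n\|\to\|\bar w\|$. By strict convexity in $w$, all minimizers have the same component $\bar w$, and so the same value of $R$. This proves (a) for the whole sequence.

(b) Since $N_n\to0$, condition (2.8) holds by proposition 2.2(a). By (2.11),

$$L(\ell_n;z)-E_{\ell_n}(u^*)\ge L(\ell^*;z)-E_{\ell^*}(u^*)=J(\ell^*).$$

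Inequality $(*)$ with $u=u^*$ and $\ell=\ell^*$ therefore gives $R(\ell_n)\le R(\ell^*)+C't_n/\kappa_n$, and $t_n/\kappa_n\to0$. All cluster points minimize $J$ by theorem 2.4. Lower semicontinuity of $R$ proves (b).

Finally, let $R=\|\cdot\|_H^2$. Strict convexity makes the cluster point $\bar\ell$ unique in both cases. The sequence is bounded in $H$, so $\ell_n\rightharpoonup\bar\ell$ in $H$. The norms converge, so the convergence is strong. $\square$

**Corollary 2.9.** *Under (H1)–(H3), if $\kappa_n/\varepsilon_n\to\rho\in(0,\infty]$, then the whole sequence $\{\ell_n\}$ converges in $H$. The limit is the one described in theorem 2.8(a) if $\rho<\infty$, and the minimizer of $J$ of least $H$-norm if $\rho=\infty$.*

**Proof.** The conditions on $\tau_n$ in theorem 2.8 follow from (H3) and $N_n\le\nu_n^2/\varepsilon_n$. It remains to show that every minimizer $\ell^*$ of $J$ satisfies (2.11) with $u^*=u(\ell^*)$.

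Let $m\in A$, $\ell^t=\ell^*+t(m-\ell^*)$ and $u^t=u(\ell^t)$. The states at $\ell^t$ are bounded, and their weak cluster points as $t\downarrow0$ solve (1.1) at $\ell^*$. By uniqueness, $u^t\rightharpoonup u^*$. Since $J(\ell^t)\ge J(\ell^*)$,

$$
t\,a(m-\ell^*,\bar z,\bar z)\ge2P(\ell^t)-2P(\ell^*)=a(\ell^*,u^t-u^*,u^t-u^*)+t\,a(m-\ell^*,u^t,u^t).
$$

The first term on the right is nonnegative and $O(t)$, so $a(\ell^*,u^t,u^t)\to a(\ell^*,u^*,u^*)$. Drop that term, divide by $t$, and use the weak lower semicontinuity of $v\mapsto a(m,v,v)$. This gives (2.11). $\square$

**Remark 2.10.** The limit can depend on $\rho$. Take $V=Q=B=H=\mathbb R$, $A=[1,3]$, $a(\ell,u,v)=\ell uv$, $b(u,q)=uq$, $f=3$ and $g=\bar z=1$. Then $u(\ell)=1$ and $p(\ell)=3-\ell$, and the limit is $\max\{1,3/(1+2\rho)\}$. So (H1)–(H3) alone do not imply convergence of the whole sequence.

## 3. Finite-dimensional approximation

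The discrete result [1, theorem 3.1] assumes, in addition to (H1)–(H3), that the unregularized discrete problems have unique and uniformly bounded solutions. When $a$ is uniformly coercive, approximation properties can replace all of these solvability assumptions.

Let $V_n\subset V$ and $Q_n\subset Q$ be closed subspaces, for instance finite element spaces. Let $A_n\subset A$ be $\mathcal T$-closed sets that meet $\operatorname{dom}R$. The discrete problem is (1.5) over $A_n$, with (1.4) posed on $V_n\times Q_n$. As in [1], we take $z_{\delta_n}\in V_n\times Q_n$. Minimizers exist by the argument of lemma 2.1.

Let $\Pi_n$ be the orthogonal projection onto $Q_n$, let $\mathbb B_n=\Pi_n\mathbb B:V_n\to Q_n$, and put

$$
\beta_n=\|\mathbb B_n^*(\mathbb B_n\mathbb B_n^*+\varepsilon_n)^{-1}\|^2\le\frac1{4\varepsilon_n}.
$$

For uniformly inf-sup stable pairs, $\beta_n$ is bounded. We use three approximation conditions.

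- **(D1)** For every $u\in V_g$ there are $v_n\in V_n$ with $v_n\to u$ and $\|\Pi_n(\mathbb Bv_n-g)\|^2/\varepsilon_n\to0$.
- **(D2)** $\Pi_nq\to q$ for every $q\in Q$.
- **(D3)** For every $\ell\in A$ there are $m_n\in A_n$ with $\kappa_nR(m_n)\to0$ and $\mathbb A_{m_n}v\to\mathbb A_\ell v$ for every $v\in V$.

**Theorem 3.1.** *Assume (A1), (A2), (D1)–(D3) and $V_g\neq\emptyset$. Let $a(\ell,\cdot,\cdot)$ be coercive on $V$ uniformly in $\ell\in A$. If $\tau_n\to0$ and $\nu_n^2\beta_n\to0$, then every cluster point of the discrete minimizers $\ell_n$ minimizes $J$ over $A$.*

**Proof.** As in (2.2), the discrete objective equals $\frac12a(\ell,\bar z_{\delta_n},\bar z_{\delta_n})-\Theta_n(\ell)+\kappa_nR(\ell)$ up to a constant, where

$$
\Theta_n(\ell)=\min_{u\in V_n}\Big\{E_\ell(u)-\langle\eta_{n,1},u\rangle+\frac{\varepsilon_n}2\|u\|^2+\frac{\|\Pi_n(\mathbb Bu-g-\eta_{n,2})\|^2}{2\varepsilon_n}\Big\}.
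$$

Set $q_n=-(\mathbb B_n\mathbb B_n^*+\varepsilon_n)^{-1}\Pi_n\eta_{n,2}$ and $y_n=-\mathbb B_n^*q_n$. Then $\|y_n\|^2\le\nu_n^2\beta_n\to0$ and $\mathbb B_ny_n-\varepsilon_nq_n=\Pi_n\eta_{n,2}$. The substitution $u=v+y_n$ shows that, up to a constant, $\Theta_n(\ell)=\frac12a(\ell,y_n,y_n)+\widetilde\Theta_n(\ell)$ with

$$
\widetilde\Theta_n(\ell)=\min_{v\in V_n}\Big\{E_\ell(v)+\langle\xi_n(\ell),v\rangle+\frac{\varepsilon_n}2\|v\|^2+\frac{\|\Pi_n(\mathbb Bv-g)\|^2}{2\varepsilon_n}\Big\}.\tag{3.1}
$$

Here $\xi_n(\ell)=(\mathbb A_\ell+\varepsilon_n-1)y_n-\eta_{n,1}$ tends to zero uniformly on $A$. By (D1), for each $u\in V_g$,

$$
\widetilde\Theta_n(\ell)\le E_\ell(u)+o(1)\quad\text{uniformly in }\ell\in A.\tag{3.2}
$$

Now fix $\ell\in A$, take $m_n$ from (D3), and let $v_n$ be the minimizer in (3.1) at $m_n$. By (3.2) and coercivity, $v_n$ is bounded and $\Pi_n(\mathbb Bv_n-g)\to0$. By (D2), every weak cluster point $v$ of $\{v_n\}$ lies in $V_g$. Along the corresponding subsequence,

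$$
a(m_n,v_n,v_n)\ge2a(m_n,v,v_n)-a(m_n,v,v)\to a(\ell,v,v).
$$

It follows that $\liminf\widetilde\Theta_n(m_n)\ge P(\ell)$.

Comparing the objective at $\ell_n$ and $m_n$ and using (3.2), we find for every cluster point $\bar\ell$ and every $u\in V_g$ that

$$
\tfrac12a(\bar\ell,\bar z,\bar z)-E_{\bar\ell}(u)\le\tfrac12a(\ell,\bar z,\bar z)-P(\ell).
$$

Taking the supremum over $u$ gives $J(\bar\ell)\le J(\ell)$. $\square$

## 4. Applications to the elasticity imaging inverse problem

Write $\mathsf e(u)=\frac12(\nabla u+\nabla u^T)$ for the strain. Incompressible elasticity corresponds to

$$
a(\mu,u,v)=\int_\Omega2\mu\,\mathsf e(u):\mathsf e(v),\qquad b(u,q)=\int_\Omega q\operatorname{div}u,\qquad c(p,q)=\int_\Omega pq,\qquad g=0.
$$

### 4.1. Discontinuous shear moduli on a Lipschitz domain

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\Gamma_1\subset\partial\Omega$ be nonempty and relatively open. Take $V=\{v\in H^1(\Omega)^d:v=0\text{ on }\Gamma_1\}$, $Q=L^2(\Omega)$, and

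$$
A=\{\mu\in L^\infty(\Omega):a_0\le\mu\le a_1\},\qquad0<a_0<a_1.
$$

Let $R$ be the total variation. Then (A1) and (A2) hold for the weak\* topology, whereas (H2) fails.

**Corollary 4.1.** *Let $\tau_n\to0$.*

*(a) With no relation among $\kappa_n,\varepsilon_n,\nu_n,\delta_n$, every weak\* cluster point of the solutions $\mu_n$ of (1.5) minimizes $J$ over $A$.*

*(b) Suppose that the data are attainable at some $\mu^\dagger\in A\cap BV(\Omega)$ and that $(\varepsilon_n+\delta_n+\nu_n)/\kappa_n\to0$. Then $\{\mu_n\}$ is relatively compact in $L^1(\Omega)$, and each cluster point is a minimizer of $J$ of least total variation.*

*(c) Let $\Omega$ be polyhedral and $\Gamma_1=\partial\Omega$. Use continuous piecewise linear elements for displacement, pressure and modulus on shape-regular simplicial meshes of size $h_n$. If $(h_n^2+\nu_n^2)/\varepsilon_n\to0$, then every weak\* cluster point of the discrete minimizers minimizes $J$ over $A$.*

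**Proof.** Korn's inequality gives uniform coercivity. On a bounded Lipschitz domain, the divergence maps $H_0^1(\Omega)^d$ onto the functions of mean zero [14, chapter I, §2]. Hence $\mathbb B$ has closed range, and $\beta$ and $\Lambda$ are bounded.

Each $\mu\in A$ is an almost everywhere limit of functions $\mu^j\in A\cap C^\infty(\bar\Omega)$, obtained by extending $\mu$ by $a_0$ and mollifying. For fixed $j$, the nodal interpolants of $\mu^j$ lie in $A$, converge uniformly, and have bounded total variation. Letting $j=j(n)\to\infty$ slowly and using dominated convergence gives (D3), both for $A_n=A$ and for the sets in (c).

Part (a) is now theorem 3.1 with $V_n=V$, $Q_n=Q$ and $A_n=A$.

For (b), let $\mu^*$ minimize $R$ over the compact set $\operatorname{argmin}J$. By theorem 2.4, $f-\mathbb A_{\mu^*}\bar z\in(\ker\mathbb B)^\perp=\operatorname{ran}\mathbb B^*$. Thus $(\mu^*,\bar z,p^*)\in\mathcal S$ for some $p^*$. Since $N_n\le C\nu_n$, theorem 2.8(b) applies. The compact embedding of $BV(\Omega)$ in $L^1(\Omega)$ completes the proof of (b).

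For (c), condition (D2) is standard. Smooth, compactly supported, divergence-free fields are dense in $V_g$ [14, chapter I, §2]. The nodal interpolants of such a field converge in $V$, and their divergences have norm $O(h_n)=o(\sqrt{\varepsilon_n})$. A diagonal choice gives (D1), and theorem 3.1 applies. $\square$

### 4.2. An analytical example on a cusped domain

The inf-sup condition fails on domains with an outward cusp, an observation that goes back to Friedrichs [15]. We quantify this failure, using an integration by parts familiar from the counterexamples discussed in [16]. Let

$$
\Omega=\{x\in\mathbb R^2:0<x_1<1,\ |x_2|<x_1^2\}.
$$

Take $V=H_0^1(\Omega)^2$ with $s(u,v)=\int_\Omega\nabla u:\nabla v$, and let $Q$ be the space of $L^2(\Omega)$ functions of mean zero. We seek a constant modulus in $A=A_0=[1,2]\subset B=H=\mathbb R$, with $R(\mu)=\mu^2$. Let $\bar z\ne0$ be smooth, compactly supported and divergence-free, and put $\mu^\dagger=3/2$ and $f=a(\mu^\dagger,\bar z,\cdot)$.

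**Proposition 4.2.** *This problem satisfies (H1) and (H2). For $\tau_n\to0$, the minimizers converge to $\mu^\dagger$ for all data satisfying (1.3) if and only if $\nu_n^2/\varepsilon_n\to0$.*

**Proof.** Korn's first inequality holds on $H_0^1(\Omega)^2$, and $\mathbb B^*$ is injective because $\Omega$ is connected. So the unique solution of (1.1) is $((\mu^\dagger/\mu)\bar z,0)$, and (H1) and (H2) hold. The only minimizer of $J$ is $\mu^\dagger$, and (2.9) holds with $\ell^+=2$. By corollary 2.7 and proposition 2.2, it suffices to show that $\varepsilon\beta(\varepsilon)$ is bounded below for small $\varepsilon$.

We have $\mathbb B^*=T_\varepsilon\mathbb B\mathbb B^*+\varepsilon T_\varepsilon$, and $T_\varepsilon\mathbb B$ is self-adjoint. Therefore, for all $v\in V$ and $q\in Q$,

$$
|\langle\mathbb Bv,q\rangle|\le\beta(\varepsilon)^{1/2}\big(\|\mathbb Bv\|\,\|\mathbb B^*q\|+\varepsilon\|v\|\,\|q\|\big).\tag{4.1}
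$$

Choose a nonzero $\varphi\in C_c^\infty(1,2)$ with $\int\varphi(\xi)\xi^2\,d\xi=0$, and $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$. For $t=\sqrt\varepsilon<1/2$, set

$$
q(x)=\varphi(x_1/t),\qquad v(x)=\big(-\varphi'(x_1/t)\,\chi(x_2/t^2),\ 0\big).
$$

Then $q\in Q$ and $v\in V$, and their supports have area $O(t^3)$. Direct computation gives

$$
\|q\|\le Ct^{3/2},\qquad\|v\|\le Ct^{-1/2},\qquad\|\mathbb Bv\|\le Ct^{1/2},\qquad\langle\mathbb Bv,q\rangle=t^2\int(\varphi')^2.
$$

For $\psi\in C_c^\infty(\Omega)^2$, integration by parts in $x_1$ and then in $x_2$ gives

$$
\int_\Omega q\operatorname{div}\psi=-\int_\Omega t^{-1}\varphi'(x_1/t)\,\psi_1=\int_\Omega t^{-1}\varphi'(x_1/t)\,x_2\,\partial_2\psi_1.
$$

Since $|x_2|\le4t^2$ on the support of $q$, it follows that $\|\mathbb B^*q\|\le Ct^{5/2}$. Substituting these bounds in (4.1) yields $t^2\le C\beta(\varepsilon)^{1/2}t^3$, that is, $\varepsilon\beta(\varepsilon)\ge C^{-2}$. $\square$

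## 5. Concluding remarks

Under (H1) and (H2), the couplings $\delta/\varepsilon\to0$ and $\nu/\varepsilon\to0$ of [1] can be replaced by $\delta\to0$ and $\nu^2/\varepsilon\to0$. By proposition 4.2, no weaker relation between $\nu$ and $\varepsilon$ works for that whole class. For each individual problem covered by corollary 2.7, the exact relation is $\nu^2\Lambda(\varepsilon)\to0$.

Three questions remain open. First, our necessity proof concerns norm convergence and uses attainability and (2.9), so it does not determine the exact condition for weak\* convergence. Second, corollary 4.1(c) does not cover equal-order elements with $\varepsilon\ll h^2$, which is the regime of the experiments in [1]. Third, as in [1], the displacement error is measured in the norm of $V$, and noise measured only in $L^2$ would require a separate analysis.
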